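# Sharp truncation levels for inference in generalized functional linear models with spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model of Kim, Kaiser and Dai (2024), in which the responses form a Markov random field and each location carries a functional covariate. Those authors proved that the Wald quadratic form of the maximum composite likelihood estimator is asymptotically normal, given $N\to\infty$ independent copies of a lattice with $n$ sites. Under polynomial eigenvalue decay, they obtained truncation levels $p$ below $N^{1/19}$. For responses with finitely many values and designs with balanced leverages, we prove the same limit when $p=o\{(Nn)^{2/3}\}$, and we show that this rate is sharp. One realization of the field suffices. We impose no mixing condition and no condition on eigenvalue decay, and we do not assume that the truncated model is true. For independent sub-Gaussian curves expanded in their eigenbasis, the new range contains truncation levels with negligible bias for every square-integrable parameter function.

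## 1. Introduction

Generalized functional linear models relate a scalar response to a curve. They are usually fitted by retaining $p$ terms of a basis expansion. For independent responses, Müller and Stadtmüller (2005) based inference on a quadratic form in the estimated coefficients, which is asymptotically normal as $p$ grows. The permitted growth of $p$ determines which parameter functions such a theory covers, because the omitted terms cause bias.

Kim, Kaiser and Dai (2024), henceforth KKD, introduced spatial dependence into this model and estimated it by composite likelihood. Their Theorem 2 gives the normal limit of the quadratic form for $N$ independent copies of a fixed lattice. Suppose that the smallest eigenvalues of the information matrices are of order $p^{-(1+\gamma)}$. Their Remark 2 then allows $p\asymp N^a$ for $a<1/(10\gamma+19)$, or for $a<1/(8\gamma+12)$ if the Godambe information is known. They leave the untruncated model as an open problem.

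Two other lines of work are relevant. The first concerns growing dimension under independence. The exponent $2/3$ goes back to Portnoy (1985, 1988), for linear regression and exponential families. Chardon, Pathak and Zhivotovskiy (2026) showed that it is the boundary for the likelihood ratio statistic in logistic regression with Gaussian covariates and no signal. Naumov, Samsonov, Spokoiny and Ulyanov (2026) obtained error bounds in that range for bounded signal strength.

The second line concerns one dependent field. Comets and Janžura (1998) and Deb (2025) proved studentized limit theorems without mixing, for a fixed number of parameters. Stewart and Schweinberger (2020) obtained convergence rates for pseudolikelihood estimators of growing dimension. Miles and Bhattacharya (2026) constructed intervals for scalar functionals of a sparse regression vector when the interaction is known. Gupta and Qu (2021) treated quadratic forms of growing dimension for spatial errors with a linear process structure.

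To our knowledge, none of this work gives the law of a Wald form of growing dimension from one Markov random field. Two difficulties arise in that problem. Without mixing, the Hessian and the estimated score covariance need not concentrate around deterministic matrices, and the latter is not automatically positive definite. In addition, once $p$ exceeds the square root of the number of sites, norm bounds no longer suffice to discard the nonlinear terms of the estimator.

We resolve both difficulties and make three contributions. First, we prove the chi-square approximation for any linear hypothesis, in both the repeating and the expanding lattice contexts. For the full parameter it holds up to $p=o\{(Nn)^{2/3}\}$. Second, we compute the limiting laws in an example at the boundary, which shows that the rate cannot be improved. Third, we include the truncation bias in the theory.

Section 2 describes the model and Section 3 the estimator. Section 4 states the main results, Section 5 applies them to random curves, and Section 6 concludes. The assumptions are collected in the Appendix. All proofs are in the supplement that follows it.

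## 2. Model

### 2.1 Markov Random Fields

Consider sites $1,\dots,m$ with symmetric neighborhoods $N_i\not\ni i$, and put $d_i=|N_i|$. Let $\nu$ be a fixed probability measure whose support is a finite subset of $[0,1]$ containing $0$ and $1$. Write $B(a)=\log\int e^{ay}d\nu(y)$. Then $0<B'<1$, $B''>0$, and every derivative of $B$ is bounded. After rescaling the response, this covers the binary, binomial and truncated Poisson families.

The conditional mass function of $y_i$ given all other responses is
$$\nu(y_i)\exp\{A_iy_i-B(A_i)\},\qquad A_i=\alpha_i+\eta\sum_{j\in N_i}y_j .$$
For any real $\alpha_1,\dots,\alpha_m$ and $\eta$, these conditionals determine a unique joint law (Besag, 1974).

### 2.2 The Spatial Generalized Functional Linear Model

Site $i$ carries a square-integrable curve $X_i$, and its linear predictor is $t_i=\alpha+\int\beta X_i$. The model of KKD uses the centered parameterization of Kaiser, Caragea and Furukawa (2012):
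$$A_i=\omega(t_i)+\eta\sum_{j\in N_i}\{y_j-\kappa(t_j)\},\qquad \kappa=B'\circ\omega. \tag{1}$$
Here $\kappa$ is the inverse link. We take $\omega$ to be a fixed function with bounded derivatives of orders one to four. The canonical link corresponds to $\omega(t)=t$. Unless stated otherwise, probabilities are conditional on the curves.

Given an orthonormal basis $\{\phi_j\}$, let $\beta_j=\int\beta\phi_j$ and
$$x_i=\Big(1,\int X_i\phi_1,\dots,\int X_i\phi_p\Big)^\top,\quad \boldsymbol\beta=(\alpha,\beta_1,\dots,\beta_p)^\top,\quad \theta=(\eta,\boldsymbol\beta^\top)^\top\in\mathbb R^q,$$
where $q=p+2$. The data follow (1), whereas the fitted model replaces $t_i$ by a linear function of $x_i$. The truncation error at site $i$ is $b_i=t_i-x_i^\top\boldsymbol\beta$.

### 2.3 Binary Responses

If $\nu$ is uniform on $\{0,1\}$ and the link is canonical, then (1) is the centered autologistic model. This is the model for which KKD verify their assumptions. When $t_i\equiv0$, it is the Ising model with no external field and inverse temperature $\eta/4$. It therefore includes fields with long-range dependence.

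## 3. Maximum Composite Likelihood Estimation

Let $\ell_i$ be the conditional log likelihood of site $i$ in the fitted model. The estimator $\hat\theta$ is a local maximizer of the log pseudolikelihood $\ell=\sum_i\ell_i$ of Besag (1975). Theorem 1 specifies which one.

Choose a symmetric relation $\sim$ on the sites such that $i\sim j$ whenever $j\in N_i\cup\{i\}$, and set
$$\hat H=-\nabla^2\ell(\hat\theta),\qquad \hat J=\sum_{(i,j):\,i\sim j}\nabla\ell_i(\hat\theta)\nabla\ell_j(\hat\theta)^\top .$$
For a nonrandom $r\times q$ matrix $L$ of rank $r$, the Wald form is
$$W_L=(\hat\theta-\theta)^\top L^\top\big(L\hat H^{-1}\hat J\hat H^{-1}L^\top\big)^{-1}L(\hat\theta-\theta).$$
We write $W_\theta$, $W_\beta$ and $W_\eta$ when $L$ selects $\theta$, $\boldsymbol\beta$ and $\eta$, respectively.

## 4. Asymptotic Inference

We regard $N$ independent copies of a lattice with $n$ sites as one graph with $m=Nn$ sites, and let $m\to\infty$. The graph, the curves, the parameters, $p$ and $L$ may all depend on $m$.

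In the *repeating lattice* context, $n$ is bounded and $i\sim j$ means that the two sites belong to the same copy. Then $\hat H\hat J^{-1}\hat H$ is $N$ times the empirical Godambe information, so $W_\theta$ is exactly the statistic in Theorem 2 of KKD. In the *expanding lattice* context, $N\ge1$ is arbitrary and $i\sim j$ means $j\in N_i\cup\{i\}$. Our results cover both choices.

### 4.1 Notation

Define
$$\Sigma=\sum_ix_ix_i^\top,\qquad h=\max_ix_i^\top\Sigma^{-1}x_i,\qquad R=\sum_ib_i^2,\qquad \rho=qh+R.$$
The largest leverage $h$ is at least $(p+1)/m$. It is unchanged when the basis coefficients are rescaled, so eigenvalue decay does not affect it. We call a design *balanced* if $h=O\{(p+\log m)/m\}$.

Let $H$ and $J$ denote $\hat H$ and $\hat J$ with $\hat\eta$ and the fitted linear predictors replaced by $\eta$ and $t_1,\dots,t_m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c$ and $C$ do not depend on $m$ and may change between lines.

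### 4.2 Main Results

Assumptions (A1)–(A4) are stated in the Appendix. They require bounded neighborhoods, a nonsingular parameterization, few extreme linear predictors, and small individual leverages and truncation errors. We begin with existence and consistency.

**Theorem 1.** *Suppose that (A1)–(A4) hold and $h\rho\to0$. For a sufficiently small constant $\epsilon_0>0$, let*
$$\mathcal U=\{(\eta',\boldsymbol\beta'):|\eta'-\eta|\le\epsilon_0,\ \max_i|x_i^\top(\boldsymbol\beta'-\boldsymbol\beta)|\le\epsilon_0\}.$$
*With probability tending to one, $\ell$ is strictly concave on $\mathcal U$ and has a stationary point $\hat\theta$ there, and $\hat H$ and $\hat J$ are positive definite. Moreover,*
$$m(\hat\eta-\eta)^2+(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)=O_p(q+R).$$

The next theorem is our main result.

**Theorem 2.** *Suppose that (A1)–(A4) hold and*
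$$qh+R=o(\sqrt r). \tag{2}$$
*Then*
$$\sup_x\big|P(W_L\le x)-P(\chi^2_r\le x)\big|\to0 .$$
*In the repeating lattice context, the same holds with $EH$ and $EJ$ in place of $\hat H$ and $\hat J$.*

Condition (2) gives $h\rho\le\rho^2/q\to0$, so Theorem 1 applies. Taking $r=p+2$, $p+1$ and $1$ gives the following corollary.

**Corollary 1.** *Suppose that (A1)–(A4) hold and the design is balanced. If $p\to\infty$, $p=o\{(Nn)^{2/3}\}$ and $R=o(\sqrt p)$, then*
$$\frac{W_\theta-(p+2)}{\sqrt{2(p+2)}}\xrightarrow{d}\mathsf N(0,1),\qquad \frac{W_\beta-(p+1)}{\sqrt{2(p+1)}}\xrightarrow{d}\mathsf N(0,1). \tag{3}$$
*If $p=o\{(Nn)^{1/2}\}$ and $R\to0$, then $W_\eta\xrightarrow{d}\chi_1^2$.*

**Remark 1.** In the setting of KKD, $n$ is fixed and $R=0$. For balanced designs, Corollary 1 raises their exponents $1/(10\gamma+19)$ and $1/(8\gamma+12)$ to $2/3$, the second through the last assertion of Theorem 2. The rate is the same when the eigenvalues decay exponentially. By the Cauchy–Schwarz inequality, the ellipsoid for $\beta_1,\dots,\beta_p$ also gives a conservative simultaneous band for $\sum_{j\le p}\beta_j\phi_j$.

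Neither rate in Corollary 1 can be improved. To see this, take binary responses with the canonical link, and repeat a lattice consisting of two neighboring sites. Divide the copies into $p+1$ equal groups. Give both sites the curve $\phi_g$ in group $g=1,\dots,p$, and the zero curve in the remaining group. Let $\eta=\alpha=0$ and $\beta=0$. Then $h=(p+1)/m$ and $R=0$, and (A1)–(A4) hold in both cases below.

**Theorem 3.** *In this example, let $0<\lambda<\infty$.*

*(i) If $p^{3/2}/m\to\lambda$, the two statistics in (3) converge in distribution to $\mathsf N(5\lambda/\sqrt8,1)$ and $\mathsf N(\sqrt2\lambda,1)$, respectively.*

*(ii) If $p/\sqrt m\to\lambda$, then $W_\eta\xrightarrow{d}(Z-\lambda/\sqrt2)^2$, where $Z\sim\mathsf N(0,1)$.*

The shift in (ii) is an incidental parameter bias of the kind found by Neyman and Scott (1948).

## 5. An Application to Randomly Sampled Curves

We now let the curves be independent and identically distributed, as in Proposition 1 of the Appendix. In this section, probabilities include the randomness of the curves.

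**Corollary 2.** *Consider the setting of Proposition 1, with $p\to\infty$.*

*(i) Suppose that $mEb_1^2=o(\sqrt p)$. Then (3) holds for $p=o(m^{2/3})$ in the sub-Gaussian case, and for $p=o(m^{1/3})$ in the fourth moment case.*

*(ii) In the sub-Gaussian case, let $\{\phi_j\}$ be the eigenbasis of the covariance operator, ordered by decreasing eigenvalue. For every square-integrable $\beta$, there is a sequence $\epsilon_m\to0$ such that (3) holds whenever $\epsilon_mm^{2/3}\le p=o(m^{2/3})$.*

Part (ii) requires no smoothness of $\beta$. Summability of the eigenvalues alone gives $ER=o(m/p)$, and $m/p$ equals $\sqrt p$ precisely at $p=m^{2/3}$. The sequence $\epsilon_m$ depends on the unknown model, so the corollary does not supply a data-driven choice of $p$.

## 6. Concluding Remarks

For balanced designs, the Wald form tolerates $o(m^{2/3})$ coefficients under spatial dependence of any bounded strength. This is the order known for independent responses. Only the total number of sites matters, and replication is unnecessary.

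Our results have three limitations. First, the responses take finitely many values, whereas KKD state their theorem for general exponential families under high-level conditions. Second, as in KKD, the estimator is a local solution of the score equation. Third, the expectations in the last assertion of Theorem 2 are conditional on the curves. Unbounded responses, growing neighborhoods and inference after selecting $p$ remain to be studied.

## Appendix: Assumptions

Let $d(i,j)$ be the graph distance defined by $\sim$.

**(A1)** We have $|\eta|\le C$. Each site is related to at most $\bar d$ sites, where $\bar d$ is fixed. At least $cm$ sites have a neighbor.

**(A2)** The matrix $\Sigma$ is nonsingular, and $\sum_i\tilde x_i\tilde x_i^\top\succeq c\Sigma$, where
$$\tilde x_i=\omega'(t_i)x_i-\eta\sum_{j\in N_i}\kappa'(t_j)x_j .$$

The vector $\tilde x_i$ is the derivative of $A_i$ with respect to $\boldsymbol\beta$. Some such condition is needed. In the binary model on the four-neighbor torus with $\eta=1$ and $t_i\equiv0$, the score for $\alpha$ vanishes identically. For the canonical link, (A2) holds for every nonsingular design when $|\eta|\max_id_i\sup B''\le1-c$, because the adjacency matrix has norm at most $\max_id_i$.

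**(A3)** Let $\mathcal I_z$ be the set of sites within distance $4$ of a site $j$ with $|t_j|>z$. Then
$$\lim_{z\to\infty}\limsup_{m\to\infty}\Big\|\sum_{i\in\mathcal I_z}\Sigma^{-1/2}x_ix_i^\top\Sigma^{-1/2}\Big\|=0 .$$

This is automatic for bounded linear predictors. Because of the intercept, the norm in (A3) is at least $|\mathcal I_z|/m$.

**(A4)** We have $h\log^2m\to0$ and $\max_i|b_i|\to0$.

The next proposition verifies the design conditions for random curves, with no requirement that $\eta$ be small.

**Proposition 1.** *Assume (A1) and the canonical link, and fix $\alpha$ and $\beta$. Let the $X_i$ be independent copies of a fixed centered process with $E\|X_1\|^2<\infty$ and with $Ex_1x_1^\top$ nonsingular for each $p$. Suppose that*
$$E\Big\{1-\eta\sum_{j\in N_i}B''(t_j)\Big\}^2\ge c\quad\text{for all }i. \tag{4}$$
*Suppose also that one of the following holds, uniformly over the projections $Z=\int X_1\psi$ with $EZ^2=1$:*

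- *(fourth moment case) $EZ^4\le C$ and $p=o(\sqrt m)$;*
- *(sub-Gaussian case) $E\exp(cZ^2)\le2$ and $p=o(m)$.*

*Then every subsequence has a further subsequence along which (A2) and (A3) hold almost surely. Moreover, $h=O_p(p/\sqrt m)$ in the first case and $h=O_p\{(p+\log m)/m\}$ in the second.*

The left side of (4) equals $\{1-\eta d_iEB''(t_1)\}^2+\eta^2d_i\operatorname{Var}B''(t_1)$. Hence (4) holds for every $\eta$ if $B''(t_1)$ is not almost surely constant. For the Ising model on the four-neighbor torus it holds for every fixed $\eta\ne1$, including the critical and low-temperature values.

# Supplement

## S1. Proofs of Theorems 1 and 2

Throughout Sections S1 and S2 we assume (A1)–(A4) and $h\rho\to0$, and take $m$ large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-k})$ for every $k$. Put $\bar\rho=\rho+\sqrt\rho$. Under (2), $\bar\rho=o(\sqrt r)$.

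### S1.1 Coordinates and local sums

The Wald form is invariant under linear reparameterization and under changes of basis in the row space of $L$. We therefore use the coordinates
$$u=\big(\sqrt m(\eta'-\eta),\ \Sigma^{1/2}(\boldsymbol\beta'-\boldsymbol\beta)\big)$$
and assume $LL^\top=I$.

Attach to site $i$ the two vectors $v_i=(0,\Sigma^{-1/2}x_i)$ and $v_{m+i}=(m^{-1/2},0)$. The $2m\times q$ matrix $V$ with rows $v_a^\top$ satisfies $V^\top V=I$ and $\|v_a\|^2\le h$. In these coordinates, $\mathcal U=\{u:\|Vu\|_\infty\le\epsilon_0\}$.

For $w\in\mathbb R^{2m}$, let $f_i(w)$ be the conditional log likelihood of site $i$ under (1), with each $t_j$ replaced by $t_j+w_j$ and $\eta$ by $\eta+w_{m+i}$. Its derivatives of orders one to four are bounded on $\|w\|_\infty\le1$. With $f=\sum_if_i$ and $b=(b_1,\dots,b_m,0,\dots,0)^\top$, we have $\ell(u)=f(Vu-b)$. Put $s_i=V^\top\nabla f_i(0)$ and $S=\sum_is_i$. Then
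$$H=-V^\top\nabla^2f(0)V,\qquad J=\sum_{i\sim j}s_is_j^\top .$$
We also write $g_b=-V^\top\nabla^2f(0)b$. The vector $s_i$ depends only on the responses in $N_i\cup\{i\}$, and it has mean zero given all responses other than $y_i$.

A *local term at $i$ of order $k$* is a sum of boundedly many tensors $c(y)\,v_{a_1}\otimes\dots\otimes v_{a_k}$. Here $c$ is bounded, and both the responses on which $c$ depends and the sites of $a_1,\dots,a_k$ lie within a bounded distance of $i$. A *local sum* is a sum over $i$ of local terms at $i$. Thus $S$, $H$ and $J$ are local sums.

Only finitely many local sums occur below. We say that $a$ is *near* $i$ if its site lies within one fixed distance of $i$ that is large enough for all of them. Define
$$|u|_i^2=\sum_{a\text{ near }i}(v_a^\top u)^2,\qquad h_i=\sum_{a\text{ near }i}\|v_a\|^2 .$$
By (A1),
$$\sum_i|u|_i^2\le C\|u\|^2,\quad |u|_i\le\sqrt{h_i}\,\|u\|,\quad h_i\le Ch,\quad\sum_ih_i\le Cq. \tag{S1}$$
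In particular, local sums of order two have bounded norm.

Let $\Lambda_i=\{j:d(i,j)\le2\}$, and let $E_i$ denote expectation given the responses outside $\Lambda_i$. A local sum $\sum_i\Delta_i$ is *centered* if $E_i\Delta_i=0$ for every $i$. For a function $F$ of the responses, let $F^{(i)}$ be its value after setting the responses in $\Lambda_i$ to zero, and put $D_iF=F-F^{(i)}$. If $F$ is a local sum, then $D_iF$ is a local term at $i$.

### S1.2 Five lemmas

The lemmas are proved in Section S2.

**Lemma 1.** *If $\Delta$ is a centered local sum of order two, then $\|\Delta\|\le\epsilon$ w.o.p. for every $\epsilon>0$. Also, $E\|S\|^2\le Cq$, and $\|S\|^2\le C(q+\log^2m)$ w.o.p.*

**Lemma 2.** *For some $c_0>0$, the event $\Omega_0=\{H\succeq2c_0I,\ J\succeq2c_0I\}$ holds w.o.p.*

These two lemmas do not use the condition $h\rho\to0$.

On the event $\{H\succeq c_0I,\ J\succeq c_0I\}$, define
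$$\Theta=LH^{-1}JH^{-1}L^\top,\qquad \Xi=L^\top\Theta^{-1}L,\qquad K=H^{-1}\Xi H^{-1}.$$
On that event $KJK=K$ and $\operatorname{tr}(KJ)=r$. Off it, set $H^{-1}=\Xi=0$.

An *admissible matrix* is a product of a fixed number of factors, each of which is $I$, $H^{-1}$, $\Xi$ or a local sum of order two. Such matrices have bounded norm, and their transposes are admissible. An *admissible vector* has the form $\Gamma=PS$ with $P$ admissible.

**Lemma 3.** *If $\Gamma$ is admissible, then $\|V\Gamma\|_\infty\le\epsilon$ w.o.p. for every $\epsilon>0$, and $E\|V\Gamma\|_4^4\le Cqh$.*

Write $\|\varphi\|_D^2=E\sum_i|D_i\varphi|^2$. Call a statistic $T$ *negligible* if
$$|E(T\varphi)|\le C\rho+C\sqrt\rho\,\|\varphi\|_D$$
for every complex function $\varphi$ of the responses with $|\varphi|\le1$.

For a local sum $\mathsf T$ of order three, let $\mathsf T[\cdot,\cdot,\cdot]$ be the associated trilinear form. For a matrix $Q$, let $\mathsf T[Q]$ be the vector obtained by replacing each $v_a\otimes v_{a'}\otimes v_{a''}$ by $(v_a^\top Qv_{a'})v_{a''}$.

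**Lemma 4.** *Let $Q,\Gamma,\Gamma_1,\Gamma_2,\Gamma_3$ be admissible, and let $\Delta$ be a centered local sum of order two. The following statistics are negligible:*
$$\text{(a) }\Gamma^\top g_b,\qquad\text{(b) }\Gamma^\top\mathsf T[Q],\qquad\text{(c) }\mathsf T[\Gamma_1,\Gamma_2,\Gamma_3],\qquad\text{(d) }\Gamma_1^\top\Delta\Gamma_2 .$$
*Those in (a), (c) and (d) are $O_p(\bar\rho)$. Moreover, $E\|\Delta\Gamma\|^2\le C\rho$.*

**Lemma 5.** *Assume (2), and let $W_0=S^\top KS$. For every $\tau>0$,*
$$\sup_{|t|\le\tau/\sqrt r}\big|Ee^{\mathrm itW_0}-(1-2\mathrm it)^{-r/2}\big|\to0 .$$

### S1.3 Proof of Theorem 1

Let $H(u)$ and $J(u)$ be the matrices of Section 3 evaluated at $u$. Each has the form $V^\top M(w)V$ with $w=Vu-b$. The matrix $M(w)$ has boundedly many nonzero entries in each row and column. Each entry depends only on nearby coordinates of $w$ and has bounded first and second derivatives. Hence
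$$\|H(u)-H\|+\|J(u)-J\|\le C\|Vu-b\|_\infty. \tag{S2}$$
For small $\epsilon_0$, on $\Omega_0$, both matrices are therefore at least $c_0I$ throughout $\mathcal U$.

Let $u^0=H^{-1}S$. By Lemma 3, $\|Vu^0\|_\infty=o_p(1)$ and $\|Vu^0\|_4^4=O_p(\rho)$. Taylor's formula gives
$$\|\nabla\ell(u^0)\|\le\|g_b\|+C\|Vu^0-b\|_4^2=O_p(\sqrt\rho).$$
Since $h\rho\to0$, the ball around $u^0$ of radius $3\|\nabla\ell(u^0)\|/c_0$ lies in $\mathcal U$ with probability tending to one. If the radius is positive, strong concavity makes $\ell$ smaller on the boundary than at the center. In either case the ball contains a stationary point $\hat u$.

With $\hat w=V\hat u-b$, it follows that
$$\|\hat u-u^0\|^2+\|\hat w-Vu^0\|^2+\|\hat w\|_4^4=O_p(\rho),\qquad\|\hat w\|_\infty=o_p(1). \tag{S3}$$
Lemma 1 gives $\|u^0\|^2=O_p(q)$, which completes the proof. ∎

### S1.4 Proof of Theorem 2

We show that $W_L=W_0+O_p(\bar\rho)$. Put $\Delta_H=\hat H-H$ and $\Delta_J=\hat J-J$. We first claim that, for $\Delta$ equal to either matrix and for admissible $\Gamma_1,\Gamma_2$,
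$$\|\Delta\|=o_p(1),\qquad\|\Delta\Gamma_1\|=O_p(\sqrt\rho),\qquad\Gamma_1^\top\Delta\Gamma_2=O_p(\bar\rho). \tag{S4}$$
The first bound follows from (S2) and (S3). The second follows from $\|\Delta\Gamma_1\|\le C\|\hat w\|_4\|V\Gamma_1\|_4$. For the third, expand $M(\hat w)$ to first order, and replace $\hat w$ by $Vu^0$ in the linear term. For a local sum $\mathsf T$ of order three, this gives
$$\big|\Gamma_1^\top\Delta\Gamma_2-\mathsf T[\Gamma_1,\Gamma_2,u^0]\big|\le C\|V\Gamma_1\|_4\|V\Gamma_2\|_4\big(\|\hat w-Vu^0\|+\|\hat w\|_4^2\big)=O_p(\rho).$$
Lemma 4(c) now proves (S4).

Work on $\Omega_0$, and define
$$\lambda=\Theta^{-1}Lu^0,\qquad\Gamma=KS,\qquad\Gamma'=H^{-1}J\Gamma,\qquad\hat\Gamma=\hat H^{-1}L^\top\lambda .$$
Then $L^\top\lambda=H\Gamma$, $L\Gamma'=Lu^0$ and $\Gamma^\top J\Gamma=\Gamma^\top S=W_0$. By (S4), the vectors
$$\hat\Gamma-\Gamma=-\hat H^{-1}\Delta_H\Gamma,\qquad \hat H^{-1}J\Gamma-\Gamma'=-\hat H^{-1}\Delta_H\Gamma',\qquad\hat J\hat\Gamma-J\Gamma$$
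all have norm $O_p(\sqrt\rho)$.

Let $\hat\Theta=L\hat H^{-1}\hat J\hat H^{-1}L^\top$. Since $\hat\Theta\lambda=L\hat H^{-1}\hat J\hat\Gamma$, these bounds and (S3) give $\|L\hat u-\hat\Theta\lambda\|=O_p(\sqrt\rho)$. Completing the square,
$$\begin{aligned}W_L&=2\Gamma^\top H\hat u-\hat\Gamma^\top\hat J\hat\Gamma+\|\hat\Theta^{-1/2}(L\hat u-\hat\Theta\lambda)\|^2\\&=2\Gamma^\top H\hat u-W_0-\Gamma^\top\Delta_J\Gamma+2\Gamma'^\top\Delta_H\Gamma+O_p(\rho)\\&=2\Gamma^\top H\hat u-W_0+O_p(\bar\rho).\end{aligned}$$

Next, expand the equation $\Gamma^\top V^\top\nabla f(\hat w)=0$ to second order:
$$\Gamma^\top H\hat u=W_0+\Gamma^\top g_b+\tfrac12\nabla^3f(0)[V\Gamma,\hat w,\hat w]+O\big(\|V\Gamma\|_4\|\hat w\|_4^3\big).$$
The remainder is $O_p(\rho)$. By (S3) and Hölder's inequality, so is the effect of replacing $\hat w$ by $Vu^0$ in the cubic term. Lemma 4(a) and (c) then give $\Gamma^\top H\hat u=W_0+O_p(\bar\rho)$. Thus $W_L=W_0+o_p(\sqrt r)$.

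Every subsequence has a further subsequence on which $r$ is constant or tends to infinity. By Lemma 5 and Lévy's continuity theorem, $(W_L-r)/\sqrt{2r}$ and $(\chi_r^2-r)/\sqrt{2r}$ have the same continuous limit law along it. Pólya's theorem gives the uniform convergence.

In the repeating lattice context, $\Lambda_i$ is the copy containing $i$. Hence $EH-H$ and $EJ-J$ are centered local sums. They satisfy (S4) by Lemmas 1 and 4, and the argument after (S4) applies unchanged. ∎

## S2. Proofs of the Lemmas

### S2.1 Proof of Lemma 1

We use the coding device of Besag (1974). Partition the sites into boundedly many classes, with the sites of each class separated by a large fixed distance. For one class $\mathcal C$, condition on the responses outside $\bigcup_{i\in\mathcal C}\Lambda_i$. The terms of a centered local sum indexed by $\mathcal C$ are then independent and have mean zero.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centered $q\times q$ matrices $Z_i$ with $\|Z_i\|\le a$. If $\sum EZ_iZ_i^\top$ and $\sum EZ_i^\top Z_i$ have norm at most $\sigma^2$, it states that
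$$P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2q\exp\{-x^2/(2\sigma^2+2ax/3)\}.$$
By (S1), it applies within each class with $a,\sigma^2\le Ch$. Together with (A4), this proves the first claim.

For a unit vector $u$, Hoeffding's inequality within each class gives $P(|u^\top S|>x)\le Ce^{-cx^2}$. A $1/2$-net of the sphere with at most $5^q$ points gives the tail bound for $\|S\|$. Finally, $E\|S\|^2=\sum_{i\sim j}Es_i^\top s_j\le Cq$. ∎

### S2.2 Proof of Lemma 2

**Step 1: the score is sensitive to single responses.** Fix a unit vector $u=(u_0,u_1)$. Put $\zeta=u_0/\sqrt m$, $n_j=\sum_{k\in N_j}y_k$ and $\mu_j=B'(A_j)$. Then
$$F:=u^\top S=\sum_j(a_j+\zeta n_j)(y_j-\mu_j),\qquad a_j=u_1^\top\Sigma^{-1/2}\tilde x_j-\zeta\sum_{k\in N_j}\kappa(t_k).$$
By (A2), $c\|u_1\|-C|u_0|\le\|a\|\le C$. Let $o_i$ be the largest change in $F$, over all configurations, that can result from changing $y_i$ alone. We claim that
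$$\sum_io_i^2\ge c. \tag{S5}$$

Start with all responses equal to $0$, and switch them to $1$ in a uniformly random order, as in the definition of the Shapley (1953) value. The total change $\tau_j$ in $\mu_j$ satisfies
$$|\tau_j|\le\bar\tau:=\sup_x\{B'(x+C\bar d)-B'(x)\}<1 .$$
Since $\mu_j$ is a symmetric function of the responses in $N_j$, each neighbor contributes $\tau_j/d_j$ in expectation. The expected increment of $\sum_ja_j(y_j-\mu_j)$ when $y_i$ is switched is therefore
$$g_i=a_i-\sum_{j\in N_i}\tau_ja_j/d_j .$$
It satisfies $|g_i|\le o_i+C|\zeta|$. Summing over non-isolated sites and using the Cauchy–Schwarz inequality,
$$\sum_i\frac{(g_i-a_i)^2}{d_i}\le\bar\tau^2\sum_i\sum_{j\in N_i}\frac{a_j^2}{d_j^2}=\bar\tau^2\sum_j\frac{a_j^2}{d_j}.$$
At isolated sites $g_i=a_i$. Hence $\|g\|\ge(1-\bar\tau)\bar d^{-1/2}\|a\|$, and so $\|o\|\ge c\|u_1\|-C|u_0|$. This proves (S5) when $|u_0|\le c_1$, for a small constant $c_1$.

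Otherwise, changing the sign of $u$ if necessary, assume $u_0>c_1$. Put $\delta_j=a_j/\zeta+n_j$. Let $E'$ denote expectation under the Markov field with natural parameters $A_j+\delta_j$, whose dependence parameter is $\eta+1$. Then
$$E'F=\zeta\sum_jE'\big[\delta_j\{B'(A_j+\delta_j)-B'(A_j)\}\big],$$
and every summand is nonnegative.

We have $\sum_j(a_j/\zeta)^2\le Cm$. By (A1), (A3) and Markov's inequality, at least $cm$ non-isolated sites $j$ therefore satisfy $|t_k|+|a_k|/\zeta\le C$ for all $k\in N_j\cup\{j\}$. At such a site, $A_j$ and $\delta_j$ are bounded, so the summand is at least $cE'\delta_j^2$. Conditioning on all responses except one neighbor of $j$ shows that $E'\delta_j^2\ge c$.

It follows that $\max F\ge c\sqrt m$, whereas $\min F\le EF=0$. Changing one response at a time gives $\sum_io_i\ge c\sqrt m$, which implies (S5).

**Step 2: local variances.** We have $o_i\le C(|\zeta|+\sum_{k\in\Lambda_i}|v_k^\top u|)$. By (A3), for a large fixed $z$, the sites $i$ with $\max_{k\in\Lambda_i}|t_k|>z$ contribute at most half of the lower bound in (S5).

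At any other site $i$, every configuration of $\Lambda_i$ has conditional probability at least $c$ given the outside. The effect on $F$ of changing $y_i$ depends only on that configuration. Thus $\operatorname{Var}_i(F)\ge co_i^2$, where the subscript refers to $E_i$. Since $u$ was arbitrary,
$$\sum_i\operatorname{Cov}_i(S)\succeq cI\quad\text{for every }y. \tag{S6}$$

**Step 3: empirical covariances are nearly nonnegative.** Let $\sum_i\xi_i$ be a centered local sum of order one, with $\xi_i$ depending only on responses within distance $4$ of $i$. Put $M=\sum_{d(i,j)\le6}\xi_i\xi_j^\top$. We claim that, for every $\epsilon>0$,
$$M\succeq-2\epsilon I\quad\text{w.o.p.} \tag{S7}$$
The proof combines a discrete form of the second moment identity for Skorokhod integrals with a differential inequality for a trace exponential, in the spirit of Mackey et al. (2014).

For $0\le\lambda\le h^{-1/2}$, let
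$$G=e^{-\lambda M/2},\qquad\Psi(\lambda)=E\|G\|_F^2,\qquad\Pi_i=I-E_i,\qquad\mathcal D=\sum_iE\|\Pi_iG\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. For symmetric matrices $Y$ and $Y'$, expand in their two eigenbases and use $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})/2$. This gives
$$\|e^Y-e^{Y'}\|_F\le\tfrac12\|(Y-Y')e^Y\|_F+\tfrac12\|(Y-Y')e^{Y'}\|_F .$$
If $\|Y-Y'\|\le1$, it follows that $\|e^Y-e^{Y'}\|_F\le2\|(Y-Y')e^Y\|_F$. Now $\lambda\|D_iM\|\le C\sqrt h$, and conditional expectation minimizes squared error. Therefore
$$\mathcal D\le E\sum_i\|D_iG\|_F^2\le\lambda^2E\sum_i\|(D_iM)G\|_F^2\le C\lambda^2h\Psi .$$

Let $U_i=(E_iG)\xi_i$, so that $\Pi_iU_i=U_i$. If $d(i,j)>6$, then $E_i$ and $E_j$ commute, and $\xi_i$ does not depend on the responses in $\Lambda_j$. Hence
$$E\,U_i^\top U_j=E(\Pi_jU_i)^\top(\Pi_iU_j),\qquad\Pi_jU_i=(E_i\Pi_jG)\xi_i .$$
By Jensen's inequality, $E\|\Pi_jU_i\|^2\le C\sum_{a\text{ near }i}E\|(\Pi_jG)v_a\|^2$. These pairs thus contribute at most $C\mathcal D$ to $E\|\sum_iU_i\|^2$.

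For the remaining pairs, write $U_i=G\xi_i-(\Pi_iG)\xi_i$. We have $E\sum_i\|G\xi_i\|^2\le C\Psi$ and $E\sum_i\|(\Pi_iG)\xi_i\|^2\le Ch\mathcal D$. Consequently,
$$0\le E\Big\|\sum_iU_i\Big\|^2\le E\operatorname{tr}(MG^2)+C\sqrt{h\mathcal D\Psi}+C\mathcal D .$$
Since $\Psi'=-E\operatorname{tr}(MG^2)$, we obtain $\Psi'\le C(\lambda h+\lambda^2h)\Psi$.

For $\lambda_0=c_\epsilon h^{-1/2}$ with $c_\epsilon$ small, this yields $\Psi(\lambda_0)\le qe^{\epsilon\lambda_0}$. By Markov's inequality, the smallest eigenvalue of $M$ is below $-2\epsilon$ with probability at most $qe^{-\epsilon\lambda_0}$. Assumption (A4) gives (S7).

**Step 4: conclusion.** Apply Step 3 to $\xi_i=s_i-\delta\,\Pi_iS$, where $\delta>0$ is a constant. Then
$$M=M_{11}-\delta(M_{12}+M_{12}^\top)+\delta^2M_{22},$$
where $\|M_{22}\|\le C$ and
$$M_{11}=\sum_{d(i,j)\le6}s_is_j^\top,\qquad M_{12}=\sum_j\Big(\sum_{i:\,d(i,j)\le6}s_i\Big)(\Pi_jS)^\top .$$
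The difference $M_{11}-J$ is a centered local sum, because $s_j$ does not depend on $y_i$ when $j\not\sim i$. The difference $M_{12}-\sum_j\operatorname{Cov}_j(S)$ is also a centered local sum, because $E_j$ maps the $j$th term of $M_{12}$ to $\operatorname{Cov}_j(S)$.

Lemma 1, (S6) and (S7) now give $J\succeq(c\delta-C\delta^2-C\epsilon)I$ w.o.p. Choosing first $\delta$ and then $\epsilon$ small proves the bound for $J$.

Finally, $J\preceq\bar d\sum_is_is_i^\top$. The information identity for the conditional law of $y_i$ shows that $\sum_is_is_i^\top-H$ is a centered local sum. Lemma 1 then gives the bound for $H$. ∎

### S2.3 Proof of Lemma 3

We begin with two identities that are also used in the remaining proofs.

On $\Omega_0$, the matrices $H^{(i)}$ and $J^{(i)}$ are at least $c_0I$, since $\|D_iH\|+\|D_iJ\|\le Ch$. Hence
$$D_i(H^{-1})=-(H^{-1})^{(i)}(D_iH)H^{-1},\qquad D_i\Xi=-\Xi^{(i)}D_i(H^{-1}JH^{-1})\,\Xi .$$
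Combine these with the product rule $D_i(PQ)=(D_iP)Q+P^{(i)}D_iQ$. For admissible $P$, we obtain on $\Omega_0$ a finite expansion
$$D_iP=\sum_lP_l^{(i)}\Delta_{l,i}Q_l. \tag{S8}$$
Here $P_l$ and $Q_l$ are admissible and do not depend on $i$, and $\Delta_{l,i}$ is a local term at $i$. By (S1), for every vector $u$,
$$\|D_iP\|\le Ch_i,\qquad\sum_i\|(D_iP)u\|^2\le Ch\|u\|^2,\qquad\sum_i|P^{(i)}u|_i^2\le C\|u\|^2. \tag{S9}$$

Since $E_is_i=0$, any vector function $F$ and scalar function $\varphi$ satisfy
$$E(S^\top F\varphi)=E\sum_is_i^\top(D_iF)\varphi^{(i)}+E\sum_is_i^\top F\,D_i\varphi. \tag{S10}$$
The last term has modulus at most $C(E\|F\|^2)^{1/2}\|\varphi\|_D$. Using conditional centering in place of mixing in this way goes back to Guyon and Künsch (1992) and Comets and Janžura (1998). Its use for tail bounds follows Chatterjee (2007).

All integrands below are bounded by a fixed power of $m$. The complement of an event that holds w.o.p. thus contributes $o(m^{-1})=o(qh)$ to their expectations, and we omit such terms.

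**The maximum.** Let $\Gamma=PS$, $F=\pm P^\top v_a$ and $U=S^\top F$. Work on the intersection of $\Omega_0$ with the event in Lemma 1 that bounds $\|S\|$. There $h\|S\|\le C$, because $qh^2\to0$ and (A4) holds. Since $D_iU=F^\top D_iS+(D_iF)^\top S^{(i)}$, (S9) gives
$$\max_i|D_iU|\le C\sqrt h,\qquad\sum_i(D_iU)^2\le C,\qquad\sum_i|s_i^\top D_iF|\le Ch\sqrt q .$$
We also have $\sum_i(s_i^\top F)^2\le Ch$.

Fix $k\ge1$, and take $\lambda=k\log m$ and $\varphi=\exp\{\lambda\min(U,\epsilon)\}$. Since $\lambda\sqrt h\to0$, we have $\varphi^{(i)}\le C\varphi$ and $|D_i\varphi|\le C\lambda|D_iU|\varphi$. Identity (S10) yields
$$E(U\varphi)\le C(h\sqrt q+\lambda\sqrt h)E\varphi+1\le\tfrac\epsilon4E\varphi+1 .$$
The variable $(U-\epsilon/4)\varphi$ is always at least $-e^{\lambda\epsilon/4}$, and it is at least $\frac{3\epsilon}4e^{\lambda\epsilon}$ when $U\ge\epsilon$. Hence $P(U\ge\epsilon)\le C_\epsilon m^{-3k\epsilon/4}$. As $k$ is arbitrary, a union bound over $a$ proves the first claim.

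**Further difference bounds.** Let $\mathcal P$ be a finite family of admissible matrices, closed under transposition. We take it to contain every admissible matrix used below, together with the factors produced by the finitely many applications of (S8). Define
$$\gamma_i=\sum_{P\in\mathcal P}|PS|_i,\qquad\pi_{ki}=\sum_{P\in\mathcal P}\sum_{a\text{ near }k}\big(|Pv_a|_i+|P^{(i)}v_a|_i\big).$$
Then $E\sum_i\gamma_i^2\le Cq$, and the event $\Omega=\Omega_0\cap\{\max_i\gamma_i\le1\}$ holds w.o.p. From now on, pointwise bounds are stated on $\Omega$. By (S1), (S9) and $V^\top V=I$,
$$\pi_{ki}\le C\sqrt{h_kh_i},\qquad\sum_k\pi_{ki}^2\le Ch_i,\qquad\sum_i\pi_{ki}^2\le Ch_k. \tag{S11}$$
By (S8), $D_i\Gamma=P^{(i)}D_iS+\sum_lP_l^{(i)}\Delta_{l,i}Q_lS$. Therefore, for any local term $\xi$ at $i$ of order one,
$$\begin{aligned}|P\xi|_k+|P^{(i)}\xi|_k+|D_i\Gamma|_k&\le C\pi_{ki},\\|(D_iP)\xi|_k+|D_i\Gamma-PD_iS|_k&\le C\pi_{ki}(h_i+\gamma_i),\\\sum_i(u^\top D_i\Gamma)^2&\le C\|u\|^2.\end{aligned} \tag{S12}$$

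**The fourth moment.** Put $\Phi=\|V\Gamma\|_4^4$ and $g=\sum_a(v_a^\top\Gamma)^3v_a$, so that $\Phi=S^\top P^\top g$. Since $\|Vu\|_4\le h^{1/4}\|u\|$, Hölder's inequality gives $\|g\|\le h^{1/4}\Phi^{3/4}$. Apply (S10) with $\varphi=1$:
$$\begin{aligned}E\Phi&=E\sum_i\big\{s_i^\top(D_iP^\top)g+(P^{(i)}s_i)^\top D_ig\big\}\\&\le C\sqrt{qh}\,E\|g\|+CE\sum_{i,k}\pi_{ki}^2(\gamma_k^2+h^2)\\&\le C(q^2h^3)^{1/4}(E\Phi)^{3/4}+Cqh .\end{aligned}$$
Thus $E\Phi\le C(q^2h^3+qh)\le Cqh$. In particular, $E\sum_i\gamma_i^4\le Cqh$. ∎

### S2.4 Proof of Lemma 4

**Parts (a) and (b).** Suppose that a vector $g$ satisfies
$$\|g\|^2\le C\rho,\qquad\sum_i\|D_ig\|^2\le Ch\rho. \tag{S13}$$
By (S9), so does $F=P^\top g$. Since $\sum_i\|s_i\|^2\le Cq$, the first term on the right of (S10) is at most $C\sqrt{qh\rho}\le C\rho$ in modulus. Hence $\Gamma^\top g=S^\top F$ is negligible.

For $g=g_b$ we have $\|g\|^2\le CR$. The vector $D_ig$ is a combination of the $v_a$ near $i$, with coefficients bounded by $C\sum_{a\text{ near }i}|b_a|$. This gives (S13).

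For $g=\mathsf T[Q]$ we have $\|g\|^2\le C\sum_kh_k^2\le Cqh$. Also $D_ig=(D_i\mathsf T)[Q^{(i)}]+\mathsf T[D_iQ]$, so (S9) gives
$$\sum_i\|D_ig\|^2\le C\sum_ih_i^3+Ch\sum_{i,a}\|(D_iQ)v_a\|^2\le Cqh^2 .$$
Thus (S13) holds again.

**Part (c).** Write $\Gamma_j=P_jS$ and $g=\mathsf T[\cdot,\Gamma_2,\Gamma_3]$. Then $E\|g\|^2\le CE\sum_k\gamma_k^4\le C\rho$. Apply (S10) with $F=P_1^\top g$. Its last term has the required bound. In its first term,
$$s_i^\top D_iF=s_i^\top(D_iP_1^\top)g+(P_1^{(i)}s_i)^\top D_ig .$$
By (S9), the absolute values of the first summands add up to at most $C\sqrt{qh}\,\|g\|$, which has mean $O(\rho)$. We compare the second summand with
$$\chi_i=\mathsf T[P_1s_i,P_2D_iS,\Gamma_3]+\mathsf T[P_1s_i,\Gamma_2,P_3D_iS].$$
The difference has three parts, which we bound using (S11) and (S12).

- The change in the coefficients of $\mathsf T$ contributes $(D_i\mathsf T)[P_1^{(i)}s_i,\Gamma_2^{(i)},\Gamma_3^{(i)}]$, of size at most $Ch_i(\gamma_i+h_i)^2$.
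- The term $\mathsf T[P_1^{(i)}s_i,D_i\Gamma_2,D_i\Gamma_3]$ has size at most $C\sum_k\pi_{ki}^3\le Chh_i$.
- Replacing $P_1^{(i)}$ by $P_1$ and $D_i\Gamma_j$ by $P_jD_iS$ costs at most $C\sum_k\pi_{ki}^2(h_i+\gamma_i)\gamma_k$. This is bounded by $C\sum_k\pi_{ki}^2(h_i^2+\gamma_i^2+\gamma_k^2)$.

Summed over $i$, these errors are at most $C(qh+h\sum_i\gamma_i^2)$, which has mean $O(\rho)$.

Since $|\chi_i|\le Ch_i$, replacing $\varphi^{(i)}$ by $\varphi$ in $E\sum_i\chi_i\varphi^{(i)}$ costs at most $C\sqrt{qh}\,\|\varphi\|_D$. The matrix $J'=\sum_is_i(D_iS)^\top$ is a local sum. The first part of $\sum_i\chi_i$ equals $\Gamma_3^\top\mathsf T[P_1J'P_2^\top]$, and the second has the same form after permuting the arguments of $\mathsf T$. Both are negligible by (b).

**Part (d).** Write $T=\sum_iT_i$ with $T_i=\Gamma_1^\top\Delta_i\Gamma_2$. Since $E_i\Delta_i=0$,
$$E(T\varphi)=E\sum_iT_iD_i\varphi+E\sum_i\big(T_i-\Gamma_1^{(i)\top}\Delta_i\Gamma_2^{(i)}\big)\varphi^{(i)} .$$
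The first term is $O(\sqrt\rho\,\|\varphi\|_D)$, because $|T_i|\le C\gamma_i^2$. By (S12), the difference in parentheses equals
$$(P_1D_iS)^\top\Delta_i\Gamma_2+\Gamma_1^\top\Delta_iP_2D_iS+O\{h_i(h_i+\gamma_i^2)\}.$$
The sum of the remainders has mean $O(\rho)$. The two leading terms are $O(h_i)$, and their sums over $i$ are of type (b). We conclude as in (c).

The vector $\Delta\Gamma$ is admissible. Taking $\Gamma_1=\Delta\Gamma$, $\Gamma_2=\Gamma$ and $\varphi=1$ therefore gives $E\|\Delta\Gamma\|^2\le C\rho$. The same holds for $\Delta^\top$.

**Bounds in probability.** We check that $\|T\|_D^2\le C\rho$ in cases (a), (c) and (d). In each case, $D_iT$ consists of a remainder and at most three terms $g^\top D_i\Gamma_j$, where $g$ does not depend on $i$ and $E\|g\|^2\le C\rho$. Up to symmetry, $g$ is $g_b$, $\mathsf T[\cdot,\Gamma_2,\Gamma_3]$ or $\Delta\Gamma_2$. The last line of (S12) handles these terms.

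The remainder is at most $C\sum_{a\text{ near }i}|b_a|$ in case (a), and at most $C(\gamma_i^2+h_i)$ in cases (c) and (d). The sum of its squares thus has mean $O(\rho)$.

Now take $\varphi=\tanh(T/\sqrt\rho)$, for which $\|\varphi\|_D\le C$. Since $|x|\le x\tanh x+1$, we get $E|T|\le E(T\varphi)+\sqrt\rho\le C\bar\rho$. ∎

### S2.5 Proof of Lemma 5

We use the characteristic function form of Stein's method (Bolthausen, 1982), with a chi-square target. Put $\Gamma=KS$. Since $K\succeq0$ is bounded, $\|\Gamma\|^2\le CW_0$.

By (S8), $|P^{(i)}S|_i\le C\gamma_i$ for the admissible matrices involved. Applying (S8) to $K$ then gives $|S^\top(D_iK)S|\le C\gamma_i^2$. For a local term $\xi$ at $i$ of order one, it also gives $|\xi^\top(D_iK)S|\le Ch_i$. Consequently,
$$W_0-(S-\xi)^\top K^{(i)}(S-\xi)=2\Gamma^\top\xi+O(\gamma_i^2+h_i). \tag{S14}$$

Take $\xi_i=\sum_{j\sim i}s_j$, so that $\sum_is_i\xi_i^\top=J$. Define
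$$\Gamma_{[i]}=K^{(i)}(S-\xi_i),\qquad\varphi=e^{\mathrm itW_0},\qquad\varphi_{[i]}=\exp\{\mathrm it(S-\xi_i)^\top\Gamma_{[i]}\}.$$
Neither $\Gamma_{[i]}$ nor $\varphi_{[i]}$ depends on $y_i$. With $\chi_i=s_i^\top(\Gamma-\Gamma_{[i]})$, conditional centering gives
$$E(W_0\varphi)=E\sum_i\chi_i\varphi_{[i]}+E\sum_is_i^\top\Gamma\,(\varphi-\varphi_{[i]}). \tag{S15}$$

By (S8) and (S9),
$$\chi_i=s_i^\top K\xi_i+\sum_ls_i^\top P_l\Delta_{l,i}Q_lS+O(h_i^2).$$
Thus $|\chi_i|\le Ch_i$ and $\sum_i\chi_i=r+T+O(\rho)$, where $T$ is negligible by Lemma 4(b). Setting $t=0$ in (S15) shows that $EW_0=r+O(\rho)\le Cr$.

Now let $|t|\le\tau/\sqrt r$. Apply (S14) with $\xi=D_iS$ and with $\xi=\xi_i$ to obtain
$$\|\varphi\|_D^2+E\sum_i|\varphi-\varphi_{[i]}|^2\le Ct^2(EW_0+\rho)\le C.$$
The first term on the right of (S15) is therefore $rE\varphi+O(\bar\rho)$.

For the second term, (S14) and Taylor's formula give
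$$\varphi-\varphi_{[i]}=2\mathrm it\,\Gamma^\top\xi_i\,\varphi+O\{|t|(\gamma_i^2+h_i)\}.$$
The leading part contributes $2\mathrm itE(\Gamma^\top J\Gamma\varphi)=2\mathrm itE(W_0\varphi)$. By the Cauchy–Schwarz inequality, the remainder contributes at most
$$C|t|(E\|\Gamma\|^2)^{1/2}\Big\{E\sum_i(\gamma_i^4+h_i^2)\Big\}^{1/2}\le C\sqrt\rho .$$

Writing $\psi(t)=Ee^{\mathrm itW_0}$, we have shown that
$$(1-2\mathrm it)\psi'(t)=\mathrm ir\psi(t)+O(\bar\rho).$$
On the range considered, $1\le|1-2\mathrm it|^{r/2}\le e^{\tau^2}$. Hence the derivative of $(1-2\mathrm it)^{r/2}\psi(t)$ is $O(\bar\rho)$. Integrating from zero gives $\psi(t)-(1-2\mathrm it)^{-r/2}=O(\bar\rho/\sqrt r)$, which tends to zero. ∎

## S3. Proofs of the Remaining Results

### S3.1 Proof of Theorem 3

Let $G=p+1$, and let $k=m/G$ be the number of sites in a group. In both cases, $cm^{1/3}\le k\le C\sqrt m$. Code the two responses of a copy as spins $\sigma,\sigma'\in\{-1,1\}$. Under the true parameter, all spins are independent and symmetric.

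In group $g$, let $M_g$ be the mean spin and $Q_g$ the mean of $\sigma\sigma'$. Put $\epsilon=k^{-1/2}\log m$. By Hoeffding's inequality, $\max_g(|M_g|+|Q_g|)\le\epsilon$ with probability tending to one. We work on this event and drop the group index when no confusion arises.

**The estimator.** Use as parameters $\zeta=\eta'/4$ and the halved linear predictors $u_g$ of the groups, and write $\tau=\tanh u$. The fitted residual at a site is
$$e=\sigma-\tanh\{u+\zeta(\sigma'-\tau)\}=\sigma-\tau-\zeta(1-\tau^2)(\sigma'-\tau)+O(\zeta^2).$$
The scores of that site for $u$ and $\zeta$ are $e\{1-\zeta(1-\tau^2)\}$ and $e(\sigma'-\tau)$.

For $|\zeta|\le\epsilon^2$, the equation for $u_g$ says that the residuals in group $g$ sum to zero. Its solution is continuous in $\zeta$ and satisfies $\tau_g=M_g+O(\zeta^2)$. The equation for $\zeta$ then reads
$$G^{-1}\sum_g(Q_g-M_g^2)-\zeta+O(\epsilon^4)=0 .$$
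By the intermediate value theorem, with probability tending to one it has a root
$$\hat\zeta=\sqrt{2/m}\,Z_m-k^{-1}+o_p(k^{-1}),\qquad Z_m=\sqrt{m/2}\;G^{-1}\sum_gQ_g\xrightarrow{d}\mathsf N(0,1). \tag{S16}$$
By Lemma 2 and (S2), the resulting point is the unique stationary point in $\mathcal U$.

**The sandwich matrix.** Averages over the copies in a group satisfy
$$\overline{(\sigma+\sigma'-2M)^2}=2(1+Q-2M^2),\qquad\overline{(\sigma+\sigma'-2M)(\sigma-M)(\sigma'-M)}=4M^3-4MQ .$$
In the coordinates $\sqrt m\,\zeta$ and $\sqrt k\,u_g$, these identities and the expansion of $e$ give
$$\hat H_{\zeta\zeta}=1+O(\epsilon),\qquad\hat H_{gg}=(1-M^2)(1-2\hat\zeta)+O(\epsilon^3),$$
$$\hat J_{\zeta\zeta}=2+O(\epsilon),\qquad\hat J_{gg}=(1+Q-2M^2)(1-4\hat\zeta)+O(\epsilon^3).$$
The entries joining $\zeta$ to a group are $O(\epsilon^2/\sqrt G)$, and those joining different groups vanish. Partition the coordinates into $\zeta$ and the rest. Deleting the off-diagonal entries of $\hat H$ and $\hat J$ then changes the sandwich matrix and its inverse by $O(\epsilon^4)$ in the diagonal blocks, and by $O(\epsilon^2)$ in the other blocks.

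It follows that $W_\eta=\{1+o_p(1)\}m\hat\zeta^2/2$. Together with (S16), this proves (ii).

**The quadratic forms.** In case (i), $G/k=\lambda\sqrt G\{1+o(1)\}$ and $\epsilon^2=O(G^{-1/2}\log^2m)$. Also $\sum_gk\hat u_g^2=O_p(G)$ and $m\hat\zeta^2=O_p(\sqrt G)$. Therefore
$$W_\theta=W_\beta+W_\eta+o_p(\sqrt G),\qquad W_\eta=G/(2k)+o_p(\sqrt G).$$
Furthermore, $\hat u_g^2=M^2(1+\frac23M^2)+O(\epsilon^5)$ and $\hat H_{gg}^2/\hat J_{gg}=1-Q+Q^2+O(\epsilon^3)$. Since $Gk\epsilon^5=o(\sqrt G)$,
$$W_\beta=\sum_gkM_g^2+\sum_gkM_g^2\big(-Q_g+Q_g^2+\tfrac23M_g^2\big)+o_p(\sqrt G).$$
By Lyapunov's theorem, $(\sum_gkM_g^2-G)/\sqrt{2G}$ converges to $\mathsf N(0,1)$. Direct calculation gives
$$E(kM^2Q)=E(kM^2Q^2)=2/k,\qquad E(kM^4)=3/k-2/k^2 .$$
The terms of the second sum are independent, with mean $2/k+O(k^{-2})$ and variance $O(1/k)$. That sum is thus $2\lambda\sqrt G+o_p(\sqrt G)$, which proves (i). ∎

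### S3.2 Proof of Proposition 1

The assumptions are invariant under linear transformations of the basis coefficients, so we may take $Ex_ix_i^\top=I$. Let $\xi_i$ be $x_i$, $\tilde x_i$ or $1\{i\in\mathcal I_z\}x_i$. In each case,
$$\Big\|m^{-1}\sum_i(\xi_i\xi_i^\top-E\xi_i\xi_i^\top)\Big\|=o_p(1). \tag{S17}$$
To see this, split the sites into boundedly many classes within which the $\xi_i$ are independent. In the fourth moment case, the expected squared Frobenius norm is $O(p^2/m)$. In the sub-Gaussian case, apply Bernstein's inequality in each class and use a $1/4$-net of the sphere. The probability of exceeding $\epsilon$ is then at most $C9^{p+1}e^{-c_\epsilon m}$.

Taking $\xi_i=x_i$ gives $\|\Sigma/m-I\|=o_p(1)$. In the fourth moment case, $E\|x_i\|^4\le Cp^2$, so $\max_i\|x_i\|^2=O_p(p\sqrt m)$. In the sub-Gaussian case, a net and a union bound give $\max_i\|x_i\|^2=O_p(p+\log m)$. This proves the bounds on $h$.

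Let $u=(u_0,u_1)$ be a unit vector, where $u_0$ is now the intercept coordinate. Since $x_i$ is independent of the neighboring curves, $E(u^\top\tilde x_i)^2\ge\operatorname{Var}(u^\top x_i)=\|u_1\|^2$. By (4), also $\{E(u^\top\tilde x_i)^2\}^{1/2}\ge c|u_0|-C\|u_1\|$. Hence $E\tilde x_i\tilde x_i^\top\succeq cI$. Finally, by the Cauchy–Schwarz inequality,
$$E\big[1\{i\in\mathcal I_z\}(u^\top x_i)^2\big]\le CP(|t_1|>z)^{1/2}.$$
By a diagonal argument, any subsequence has a further subsequence along which all the convergences (S17), for integer $z$, hold almost surely. Assumptions (A2) and (A3) follow. ∎

### S3.3 Proof of Corollary 2

In part (i), $R=o_p(\sqrt p)$. Moreover, $E\sum_ib_i^4\le Cm(Eb_1^2)^2=o(p/m)$, so $\max_i|b_i|=o_p(1)$. In both stated ranges, Proposition 1 gives $qh=o_p(\sqrt p)$ and $h\log^2m=o_p(1)$. Every subsequence thus has a further subsequence along which the hypotheses of Theorem 2 hold almost surely. Dominated convergence gives (3).

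For part (ii), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. They are summable, so $\lambda_j=o(1/j)$. Hence
$$\delta_k=\sup_{l\ge k}\ l\sum_{j>l}\lambda_j\beta_j^2\to0 .$$
Let $\delta=\delta_{\lfloor\sqrt m\rfloor}$ and $\epsilon_m=\max(m^{-1/6},\delta^{1/3})$. If $p\ge\epsilon_mm^{2/3}$, then $p\ge\sqrt m$, and
$$\frac{mEb_1^2}{\sqrt p}\le\frac{m\delta}{p^{3/2}}\le\frac{\delta}{\epsilon_m^{3/2}}\le\delta^{1/2}\to0 .$$
Part (i) now applies. ∎
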